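# Dropping Independence in Dynamic Assortment Optimization: Polynomial-Time Guarantees from a Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees in dynamic assortment optimization, a factor of $1-1/e$ for all inventories and near-optimality for large inventories, rely on independent customer arrivals. We show that both survive, up to any fixed $\epsilon>0$, under an arbitrary joint distribution of the customer types. We assume that the arrivals are exogenous and can be simulated conditionally on their history, the choice models are substitutable, and the static assortment problem can be solved. Letting $c_{\min}$ be the smallest inventory, our policy earns at least a fraction $\max\{1-1/e,\,1-1/\sqrt{2\pi c_{\min}}\}-\epsilon$ of the revenue of the optimal online policy. Its running time is a polynomial whose degree depends only on $\epsilon$. The simulation seeds are drawn in advance, the guarantee holds with high probability over the seeds, and the policy is deterministic afterwards. The main step is to show that a damped version of the de-randomization pass of Fadin and Topaloglu (2026) converges in a number of passes that does not depend on the instance. We also obtain a $(1-\epsilon)$-approximation for choice-based network revenue management with large capacities, in polynomial time when fare ratios and the number of resources per product are bounded. Lastly, we show that under general substitutable choice models the degree of the polynomial must be $\Omega(1/\sqrt\epsilon)$, so the loss of $\epsilon$ cannot be removed.

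## 1. Introduction

In dynamic assortment optimization, a firm sells limited inventories to customers who arrive one at a time. The firm observes the type of each customer and decides which products to show her. When the types are independent over time, one can solve a linear program built on expected demand and sample assortments from its solution. This policy earns at least $1-1/e$ of the optimal revenue and is nearly optimal when inventories are large. Fadin and Topaloglu (2026) remove the sampling. They sweep through the horizon once and replace each random assortment with the solution to a static assortment problem, in which the revenues are adjusted for the chance of a stock-out.

Independence is a strong assumption, because early traffic often signals later traffic. Without it, demand need not concentrate around its mean, and the appropriate linear program has variables for each of exponentially many histories. We ask whether the two classical guarantees remain attainable in polynomial time. Our starting point is that the sweep of Fadin and Topaloglu (2026) moves forward in time, so it can be carried out along a single history by simulating the future. Each repetition of the sweep adds one level of nested simulation. The running time is therefore polynomial if a constant number of sweeps suffices. We show that, with damping, it does.

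**Technical Contributions:** Throughout, the arrivals are exogenous, the choice models are substitutable, and we can call a conditional simulator and a static assortment solver.

*Guarantees under Arbitrary Dependence.* Let $\gamma(c)=1-e^{-c}c^c/c!$. Theorem 4.1 gives a policy with a guarantee of $\gamma(c_{\min})-\epsilon$ against the optimal online policy, in polynomial time for fixed $\epsilon$. In particular, it is an approximation scheme when $c_{\min}\ge 1/\epsilon^2$. We place no restriction on the revenues, the number of products, the ratio of demand to inventory, or the memory of the arrival process. To our knowledge, the best earlier multiplicative guarantees at this level of generality are those for adversarial arrivals, namely $1/2$ for all inventories and $1-1/e$ for large inventories.

*A Constant Number of Passes.* The usual iteration bounds for first-order methods grow with the dimension or with the extent to which demand can exceed inventory. Here even logarithmically many iterations would give a superpolynomial running time. A forward pass raises its stock-out estimates as it proceeds, so it cannot overshoot. Damping then releases a small fraction of all commitments, so early mistakes fade. We show that $O(\epsilon^{-2}\log(1/\epsilon))$ passes suffice for every instance.

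*Networks of Resources.* Suppose that each product uses at most $L$ resources and that products sharing a resource have revenues within a factor $\rho$. Theorem 4.2 gives a guarantee of $1-\epsilon$ once the capacities are of order $\epsilon^{-2}\log(\rho L/\epsilon)$. The running time is polynomial for fixed $\epsilon$ and $\rho L$.

*Necessity of the Loss.* Theorem 6.1 shows that attaining our guarantee over $T$ periods for all substitutable choice models requires $T^{\Omega(1/\sqrt\epsilon)}$ simulator calls. The hard instances do not use random utility models, so a faster scheme for the multinomial logit model remains possible.

**Related Literature:** For independent arrivals, guarantees based on linear programs appear in Ma et al. (2021), Sun et al. (2024) and Bai et al. (2025). Fadin and Topaloglu (2026) de-randomize such policies and show that a locally optimal sequence of assortments earns half as much as the best sequence. For adversarial arrivals, Golrezaei et al. (2014) give the factors $1/2$ and $1-1/e$ quoted above. Udwani (2026) obtains $0.531$ when each customer is offered a single product. Against a benchmark that knows the arrivals in advance, $1-1/e$ cannot be exceeded even with large inventories and a known distribution (Mehta et al. 2007), which is why we compare with the optimal online policy.

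Aouad and Ma (2022), Bai et al. (2023) and Li et al. (2025) study structured forms of dependent demand. Jiang (2023) obtains $1/(1+L)$ for Markovian arrivals. Swamy and Shmoys (2012) treat stochastic programs with a simulator and a fixed number of stages. The closest work is Cetin et al. (2025), who run gradient methods on the fly for online packing with general correlations, following work on optimal stopping by Chen and Goldberg (2018). We borrow from them the idea of evaluating the iterates recursively, only at the histories where they are needed. Their algorithms are faster than ours, but their error is an additive $\epsilon T$ for normalized instances with sparse columns, which can exceed the optimal revenue.

Repeated greedy passes are used for submodular maximization by Streeter et al. (2009) and Feldman et al. (2022). Assadi et al. (2021) approximate bipartite matchings in a constant number of streaming passes. Poisson smoothing is a known device for concave coverage problems (Barman et al. 2021). Our lower bound uses secret sharing (Shamir 1979, Franklin and Yung 1992) and a chain of consistency checks in the spirit of Lund et al. (1992).

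**Organization:** Section 2 gives the model and Section 3 constructs the policy. Section 4 proves the performance guarantees, using a result on inventory-aware execution that we establish in Section 5. Section 6 gives the lower bound.

## 2. Model

There are $n$ products, $d$ resources, $m$ customer types and $T$ periods. Resource $\ell$ has integer inventory $c_\ell\ge1$, and $c_{\min}=\min_\ell c_\ell$. A sale of product $i$ earns $r_i>0$ and uses one unit of each resource in a nonempty set $A_i$. Every resource is used by some product. The dynamic assortment problem is the case of *dedicated inventories*, where $d=n$ and $A_i=\{i\}$.

A customer of type $j$ who is offered $S$ buys $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. We assume *substitutability*, meaning that $\phi_{ij}(S)\ge\phi_{ij}(S')$ for $i\in S\subseteq S'$.

The sequence of types $J=(J_1,\dots,J_T)$ has an arbitrary distribution, and $J_{[t]}=(J_1,\dots,J_t)$ is the history at period $t$. A type can carry side information, and a type that never buys can model a random horizon. Arrivals are *exogenous*: the randomness in the choices is independent across periods and independent of $J$. At period $t$, an online policy sees $J_{[t]}$ and the past sales, and offers a set of products whose resources are all in stock. We write $\mathsf{opt}$ for the optimal expected revenue.

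We use two subroutines. The *simulator* takes a history $h$ of positive probability and a random seed, and returns a sample of $J$ conditional on $h$. The *static solver* takes a type and nonnegative revenues, and returns a revenue-maximizing assortment with its choice probabilities, breaking ties in a fixed way. We count each call, arithmetic operation and evaluation of a Poisson probability as one step.

Define
$$R_j(S)=\sum_i r_i\phi_{ij}(S),\qquad a_{\ell j}(S)=\sum_{i:\,\ell\in A_i}\phi_{ij}(S)\in[0,1],$$
$$\theta_\ell=\max_{i:\,\ell\in A_i}r_i,\qquad \Lambda=\max_i\frac1{r_i}\sum_{\ell\in A_i}\theta_\ell .$$
With dedicated inventories we have $\Lambda=1$, and in general $1\le\Lambda\le\rho L$. By these definitions,
$$\sum_\ell\theta_\ell\,a_{\ell j}(S)\le\Lambda\,R_j(S).\tag{1}$$

A *plan* $\mu$ assigns a distribution over assortments to each period and history. It is thus a sampling-based inventory-agnostic policy that may depend on past types. Let $R^\mu_t$ and $a^\mu_{\ell t}$ be the averages of $R_{J_t}(S)$ and $a_{\ell J_t}(S)$ under this distribution. Both are functions of $J_{[t]}$. We set $R^\mu=\sum_tR^\mu_t$ and call $Y^\mu_\ell=\sum_ta^\mu_{\ell t}$ the *load* of resource $\ell$. Our benchmark is the history-dependent linear program
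$$Z_{\rm LP}=\max\big\{\mathbb E\{R^\mu\}:\ Y^\mu_\ell\le c_\ell\text{ almost surely for all }\ell\big\}.\tag{2}$$

To see that $\mathsf{opt}\le Z_{\rm LP}$, take an optimal policy and let $\mu$ give the distribution of its offer at period $t$ conditional on $J_{[t]}$. By exogeneity, this is also the distribution conditional on $J$. Hence $Y_\ell^\mu$ is the expected consumption of resource $\ell$ given $J$, which is at most $c_\ell$, and $\mathbb E\{R^\mu\}=\mathsf{opt}$.

## 3. Damped Passes over an Inventory-Agnostic Policy

For $H\in[0,1]^d$, let $\mathsf{Best}_j(H)$ be an assortment that maximizes
$$R_j(S)-\sum_\ell\theta_\ell H_\ell\,a_{\ell j}(S)=\sum_i\Big(r_i-\sum_{\ell\in A_i}\theta_\ell H_\ell\Big)\phi_{ij}(S).\tag{3}$$
To find it, we call the static solver with the positive parts of the adjusted revenues, and then drop every product whose adjusted revenue is not positive. By substitutability, the result maximizes (3).

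Let $\psi(y,x)=\mathbb P\{\mathrm{Poi}(y)\ge x\}$. For each resource we fix a *stock-out curve*, which is a continuous nondecreasing function $w_\ell:[0,\infty)\to[0,1]$ with $w_\ell(y)\ge\psi(y,c_\ell)$. We specify the curves in Section 4. The function $W_\ell(y)=\int_0^yw_\ell(u)\,du$ is convex, and we score a plan by
$$V(\mu)=\mathbb E\Big\{R^\mu-\sum_\ell\theta_\ell W_\ell(Y^\mu_\ell)\Big\}.$$

**The Policy:** The parameters are a step size $\eta\in(0,1]$ and a number of passes $K$. We write $R^k$ and $Y^k_\ell$ for the revenue and loads of the plan $\mu^k$. A hat denotes a simulation estimate, described below.

**Step 0.** Let $\mu^0$ always offer the empty set.

**Step 1.** For $k=1,\dots,K$, for $t=1,\dots,T$, and for each history $h=(j_1,\dots,j_t)$, set
$$H^k_{\ell t}(h)=\mathbb E\Big\{w_\ell\Big(Y^{k-1}_\ell+\eta\sum_{s<t}a_{\ell J_s}(S^k_s)+\eta\Big)\,\Big|\,J_{[t]}=h\Big\},\qquad S^k_t(h)=\mathsf{Best}_{j_t}\big(\widehat H^k_t(h)\big).\tag{4}$$
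Here $S_s^k$ abbreviates $S_s^k(J_{[s]})$. At each history, the plan $\mu^k$ follows $\mu^{k-1}$ with probability $1/(1+\eta)$ and offers $S^k_t(h)$ otherwise.

**Step 2.** During the selling horizon, at period $t$ with history $h$ and remaining inventories $x$, offer $\mathsf{Best}_{j_t}(\widehat G_t(h,x))$, where
$$G_{\ell t}(h,x)=\mathbb E\Big\{\psi\Big(\sum_{s>t}a^{\mu^K}_{\ell s},\,x_\ell\Big)\,\Big|\,J_{[t]}=h\Big\}.\tag{5}$$

**Computing the Policy:** Step 1 is a definition, and we evaluate it only at the histories that Step 2 requires. Before the horizon, we draw $N$ independent seeds for each pair $(k,t)$ with $k\le K+1$. To estimate (4), we call the simulator at $h$ with each seed of the pair $(k,t)$ and average the integrand over the returned sequences. The loads $Y^{k-1}_\ell$ on those sequences are computed recursively. We estimate (5) in the same way with the seeds of $(K+1,t)$. Once the seeds are fixed, the policy is deterministic.

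We call the seeds *$\xi$-accurate* if every estimate, at every history and reachable inventory level, is within $\xi$ of the quantity it estimates. The next lemma bounds the cost of this accuracy.

**Lemma 3.1 (Accuracy and Running Time).** *Let $M=(K+T)\,Td\,m^T$ and $N=\lceil\xi^{-2}\ln(2M/\beta)\rceil$. The seeds are $\xi$-accurate with probability at least $1-\beta$. The policy makes at most $(3TN)^{K+1}$ subroutine calls, with a number of other steps per call that is polynomial in $n$, $d$, $T$ and $K$.*

*Proof.* Order the pairs $(k,t)$ lexicographically. Given the seeds of the earlier pairs, each integrand for the pair $(k,t)$ is a fixed function of $J$ with values in $[0,1]$. By Hoeffding's inequality, its estimate is off by more than $\xi$ with probability at most $2e^{-2N\xi^2}\le\beta/M$. The estimate of $G_{\ell t}$ depends on $x$ only through $x_\ell$, which takes at most $T$ values. There are therefore at most $M$ estimates, and a union bound applies.

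Let $C_k$ bound the number of calls needed to compute passes $1,\dots,k$ along one complete sequence. Pass $k$ uses $TN$ simulations and $T$ static problems. It also uses the earlier passes along the given sequence and along the $TN$ simulated ones. We can thus take $C_0=0$ and $C_k=(TN+1)C_{k-1}+TN+T$, which gives $C_k+1\le 3TN\,(C_{k-1}+1)$. Step 2 costs no more than one further pass. ∎

We record the effect of the estimation error for later use. Let $R^{\max}_j=\max_SR_j(S)$. If $\widehat H$ is within $\xi$ of $H$ in every coordinate, then by (1), $\mathsf{Best}_j(\widehat H)$ maximizes (3) up to $2\xi\Lambda R^{\max}_j$. Making an offer only at period $t$ is a feasible policy, so $\mathbb E\{R^{\max}_{J_t}\}\le\mathsf{opt}$. The expected error over the horizon is therefore at most
$$\sum_t2\xi\Lambda\,\mathbb E\{R^{\max}_{J_t}\}\le2\xi\Lambda T\,Z_{\rm LP}.\tag{6}$$

## 4. Performance Guarantees under Arbitrary Dependence

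We write $\mathsf{rev}$ for the expected revenue of the policy given its seeds. The function $\gamma(c)=1-e^{-c}c^c/c!$ is increasing, with $\gamma(1)=1-1/e$ and $\gamma(c)\ge1-1/\sqrt{2\pi c}$. The next theorem is our main result.

**Theorem 4.1 (Dedicated Inventories).** *Consider the model of Section 2 with dedicated inventories and any distribution of $J$. For $\epsilon,\beta\in(0,\frac12)$, we can choose the parameters, with $K=O(\epsilon^{-2}\log(1/\epsilon))$, so that with probability at least $1-\beta$ over the seeds,*
$$\mathsf{rev}\ \ge\ \big(\gamma(c_{\min})-\epsilon\big)\,Z_{\rm LP}\ \ge\ \big(\gamma(c_{\min})-\epsilon\big)\,\mathsf{opt}.$$
*The running time is $\mathrm{poly}(n)\cdot\big(T\epsilon^{-1}\log(2mn/\beta)\big)^{O(K)}$.*

The factor $\gamma(c)$ is the best possible against $Z_{\rm LP}$. To see this, take one product with unit revenue, inventory $c$ and purchase probability $c/T$. Then $Z_{\rm LP}=c$, whereas $\mathsf{opt}\to\gamma(c)\,c$ as $T$ grows. We do not claim that the factor is the best possible against $\mathsf{opt}$.

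**Theorem 4.2 (Networks).** *Consider the model of Section 2 with any distribution of $J$. Let $\epsilon,\beta\in(0,\frac12)$ and suppose that $c_{\min}\ge70\,\epsilon^{-2}\ln(8\Lambda/\epsilon)$. We can choose the parameters, with $K=O(\epsilon^{-2}\log(\Lambda/\epsilon)\log(1/\epsilon))$, so that $\mathsf{rev}\ge(1-\epsilon)Z_{\rm LP}$ with probability at least $1-\beta$ over the seeds. The running time is $\mathrm{poly}(n,d)\cdot\big(\Lambda T\epsilon^{-1}\log(2md/\beta)\big)^{O(K)}$.*

For independent arrivals, the same passes give a fixed sequence of assortments without simulation and without solving a linear program. The guarantee below is known through the linear program. The point of the corollary is the number of static problems.

**Corollary 4.3 (Independent Arrivals).** *Suppose that inventories are dedicated and that the types are independent with known probabilities. By solving $O(mT\epsilon^{-2}\log(1/\epsilon))$ static problems, we can deterministically find one assortment for each type and period such that the resulting inventory-agnostic policy earns at least $(\gamma(c_{\min})-\epsilon)\,\mathsf{opt}$.*

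**Proofs of Theorems 4.1 and 4.2:** We first bound the gain of one pass. We then show that the score converges geometrically when the stock-out curves are smooth on a logarithmic scale. Finally, we choose the curves. Throughout, we fix $\xi$-accurate seeds.

*The Gain of One Pass.* In the next lemma, the stock-out curves are evaluated at the loads *after* the pass. For this reason, there is no error term that depends on how much the pass changes the loads.

**Lemma 4.4 (One Pass).** *For every plan $\nu$ and every $k\ge1$,*
$$\frac{V(\mu^k)-V(\mu^{k-1})}{\eta}\ \ge\ \mathbb E\Big\{R^\nu-R^k+\sum_\ell\theta_\ell\Big[Y^k_\ell\,w_\ell(Y^k_\ell)-Y^\nu_\ell\,w_\ell\big((1+\eta)Y^k_\ell+\eta\big)\Big]\Big\}-2\xi\Lambda TZ_{\rm LP}.$$

*Proof.* Let $U_{\ell t}=Y^{k-1}_\ell+\eta\sum_{s\le t}a_{\ell J_s}(S^k_s)$. By the definition of $\mu^k$, we have $U_{\ell T}=(1+\eta)Y^k_\ell$ and $R^{k-1}+\eta\sum_tR_{J_t}(S^k_t)=(1+\eta)R^k$. Define the score before damping as
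$$V^+=\mathbb E\Big\{(1+\eta)R^k-\sum_\ell\theta_\ell W_\ell(U_{\ell T})\Big\}.$$
Each increment of $U_{\ell t}$ is at most $\eta$, so
$$W_\ell(U_{\ell t})-W_\ell(U_{\ell,t-1})\le\eta\,a_{\ell J_t}(S^k_t)\,w_\ell(U_{\ell,t-1}+\eta).$$
Summing over $t$, we obtain
$$\begin{aligned}
\frac{V^+-V(\mu^{k-1})}{\eta}
&\overset{(a)}\ge\sum_t\mathbb E\Big\{R_{J_t}(S^k_t)-\sum_\ell\theta_\ell H^k_{\ell t}\,a_{\ell J_t}(S^k_t)\Big\}\\
&\overset{(b)}\ge\sum_t\mathbb E\Big\{R^\nu_t-\sum_\ell\theta_\ell H^k_{\ell t}\,a^\nu_{\ell t}\Big\}-2\xi\Lambda TZ_{\rm LP}\\
&\overset{(c)}\ge\mathbb E\Big\{R^\nu-\sum_\ell\theta_\ell\,Y^\nu_\ell\,w_\ell(U_{\ell T}+\eta)\Big\}-2\xi\Lambda TZ_{\rm LP}.
\end{aligned}$$
In $(a)$, we use that $S^k_t$ is a function of $J_{[t]}$ and that $H^k_{\ell t}=\mathbb E\{w_\ell(U_{\ell,t-1}+\eta)\mid J_{[t]}\}$. Inequality $(b)$ follows from the choice of $S^k_t$ and (6). In $(c)$, we undo the conditioning, which is valid because $a^\nu_{\ell t}$ is also a function of $J_{[t]}$, and then use $U_{\ell,t-1}\le U_{\ell T}$.

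By convexity, $W_\ell((1+\eta)y)\ge W_\ell(y)+\eta\,y\,w_\ell(y)$. Hence
$$V^+\le V(\mu^k)+\eta\,\mathbb E\Big\{R^k-\sum_\ell\theta_\ell Y^k_\ell\,w_\ell(Y^k_\ell)\Big\}.$$
Combining the two bounds on $V^+$ proves the lemma. ∎

*Geometric Convergence.* The next lemma turns the gain of one pass into a bound on the number of passes.

**Lemma 4.5 (Convergence).** *Suppose that $\kappa\ge1$, $\alpha\in[0,1]$ and $\delta,\zeta\ge0$ satisfy, for every resource $\ell$,*
$$w_\ell\big((1+\eta)y+\eta\big)\le\kappa\,w_\ell(y)+\delta\ \ \text{for }y\ge0,\qquad W_\ell(\kappa\alpha y)\le\zeta y\ \ \text{for }y\in[0,c_\ell].\tag{7}$$
*Letting $\Gamma=\alpha-\Lambda(\zeta+\delta+2\xi T)$, we have $V(\mu^K)\ge\big(\Gamma-(1+\eta)^{-K}\big)Z_{\rm LP}$.*

*Proof.* Let $\mu^*$ solve (2), with loads $Y^*_\ell$. Let $\nu$ follow $\mu^*$ with probability $\alpha$ and offer the empty set otherwise. For $y\ge0$ and $y^*\in[0,c_\ell]$, condition (7) and the convexity of $W_\ell$ give
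$$\begin{aligned}
y\,w_\ell(y)-\alpha y^*\,w_\ell\big((1+\eta)y+\eta\big)&\ge(y-\kappa\alpha y^*)\,w_\ell(y)-\delta y^*\\
&\ge W_\ell(y)-W_\ell(\kappa\alpha y^*)-\delta y^*\\
&\ge W_\ell(y)-(\zeta+\delta)\,y^*.
\end{aligned}$$
We use this inequality in Lemma 4.4 with $y=Y^k_\ell$ and $y^*=Y^*_\ell$. By (1), we have $\mathbb E\{\sum_\ell\theta_\ell Y^*_\ell\}\le\Lambda Z_{\rm LP}$, so
$$V(\mu^k)-V(\mu^{k-1})\ge\eta\,\big(\Gamma Z_{\rm LP}-V(\mu^k)\big).$$
Equivalently, $\Gamma Z_{\rm LP}-V(\mu^k)\le(\Gamma Z_{\rm LP}-V(\mu^{k-1}))/(1+\eta)$. The result follows from $V(\mu^0)=0$ and $\Gamma\le1$. ∎

Proposition 5.1 below shows that $\mathsf{rev}\ge V(\mu^K)-2\xi\Lambda TZ_{\rm LP}$. Under (7), we therefore have
$$\mathsf{rev}\ge\Big(\alpha-\Lambda(\zeta+\delta+4\xi T)-(1+\eta)^{-K}\Big)Z_{\rm LP}.\tag{8}$$

*Choosing the Stock-Out Curves.* For integers $c>q\ge1$, define the power curve
$$w(y)=\min\Big\{1,\Big(\frac{y}{c-q}\Big)^q\Big\}.\tag{9}$$
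The $q$-th factorial moment of $\mathrm{Poi}(y)$ is $y^q$. By Markov's inequality, $\psi(y,c)\le y^q/[c(c-1)\cdots(c-q+1)]$, so (9) is a valid stock-out curve for inventory $c$.

*Proof of Theorem 4.1.* Set
$$q=\lceil7/\epsilon\rceil,\qquad \eta=1/q^2,\qquad K=\lceil2q^2\ln q\rceil,\qquad \xi=1/(2qT),\qquad \alpha=\kappa=1.$$
For a product with inventory $c<q^2$, use $w=\psi(\cdot,c)$. Otherwise, use (9).

In the first case, $w'(y)=\mathbb P\{\mathrm{Poi}(y)=c-1\}\le1$ and
$$y\,w'(y)=c\,\mathbb P\{\mathrm{Poi}(y)=c\}\le c\,(1-\gamma(c))\le\sqrt c\le q.$$
In the second case, $w'(y)\le q/(c-q)\le1$ and $y\,w'(y)\le q$ wherever the derivative exists. In both cases,
$$w\big((1+\eta)y+\eta\big)-w(y)\le q\ln(1+\eta)+\eta\le2/q,$$
so we can take $\delta=2/q$.

By convexity, $W(y)\le y\,W(c)/c$ for $y\in[0,c]$. In the first case, $W(c)=\mathbb E\{(\mathrm{Poi}(c)-c)^+\}=c\,(1-\gamma(c))$. In the second case, $W(c)=\frac{c-q}{q+1}+q\le 2c/q$. Hence we can take $\zeta=1-\gamma(c_{\min})+2/q$.

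Finally, $(1+\eta)^{-K}\le e^{-\eta K/2}\le1/q$. Since $\Lambda=1$, inequality (8) gives $\mathsf{rev}\ge(\gamma(c_{\min})-7/q)Z_{\rm LP}$. Lemma 3.1 gives the success probability and the running time. ∎

*Proof of Theorem 4.2.* Set
$$\sigma=\frac\epsilon8,\qquad q=\Big\lceil\frac1\sigma\ln\frac\Lambda\sigma\Big\rceil,\qquad\eta=\frac{\sigma}{2q},\qquad K=\Big\lceil\frac2\eta\ln\frac1\sigma\Big\rceil,\qquad\xi=\frac{\sigma}{2\Lambda T}.$$
The assumption on $c_{\min}$ gives $q\le\sigma c_\ell$ for every $\ell$. We use (9) for all resources, and take $\kappa=e^\sigma$ and $\alpha=(1-2\sigma)/\kappa\ge1-3\sigma$.

If $y\ge1$, then $(1+\eta)y+\eta\le(1+2\eta)y$, and $(1+2\eta)^q\le\kappa$. If $y<1$, then $(1+\eta)y+\eta\le2\le(c_\ell-q)/2$, so the curve at this point is at most $2^{-q}\le\sigma/\Lambda$. Thus we can take $\delta=\sigma/\Lambda$. For $y\le c_\ell$,
$$W_\ell(\kappa\alpha y)\le y\,w_\ell\big((1-2\sigma)c_\ell\big)\le y\Big(\frac{1-2\sigma}{1-\sigma}\Big)^q\le y\,e^{-\sigma q},$$
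so we can take $\zeta=\sigma/\Lambda$. Since $(1+\eta)^{-K}\le\sigma$, inequality (8) gives $\mathsf{rev}\ge(1-8\sigma)Z_{\rm LP}$. Lemma 3.1 completes the proof. ∎

*Proof of Corollary 4.3.* Let $\lambda_{jt}=\mathbb P\{J_t=j\}$. Treat period $t$ as one deterministic customer whose possible offers are tuples $(S_1,\dots,S_m)$, with revenue $\sum_j\lambda_{jt}R_j(S_j)$ and loads $\sum_j\lambda_{jt}\phi_{ij}(S_j)$. Problem (3) splits into $m$ static problems. Problem (2) becomes the usual choice-based linear program, whose value is at least $\mathsf{opt}$.

Lemmas 4.4 and 4.5 hold unchanged with $\xi=0$. With the other parameters as in Theorem 4.1, they give $V(\mu^K)\ge(\gamma(c_{\min})-\epsilon)\,\mathsf{opt}$. If we sample each assortment from its marginal distribution under $\mu^K$, then the demand for product $i$ is a sum of independent Bernoulli variables with total mean $Y^K_i$. Such a sum is below $\mathrm{Poi}(Y^K_i)$ in convex order, so the expected revenue is at least
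$$\sum_ir_i\,\mathbb E\big\{\min\{c_i,\mathrm{Poi}(Y^K_i)\}\big\}\ge V(\mu^K).$$
Fadin and Topaloglu (2026, Section 3) show how to convert any sampling-based inventory-agnostic policy into a deterministic sequence of assortments, without lowering its expected revenue, by solving $mT$ static problems. ∎

## 5. Deterministic Inventory-Aware Execution

The plan $\mu^K$ is randomized and ignores the inventories. Step 2 removes both features by the method of conditional expectations, treating the remaining load of the plan as Poisson demand. In the next proposition, we show that it loses only the estimation error.

**Proposition 5.1 (Execution).** *Step 2 offers only products whose resources are in stock. If the seeds are $\xi$-accurate, then $\mathsf{rev}\ge V(\mu^K)-2\xi\Lambda TZ_{\rm LP}$.*

*Proof.* If $x_\ell=0$, then the integrand in (5) is identically one, and so is its estimate. Every product that uses $\ell$ then has adjusted revenue at most $r_i-\theta_\ell\le0$ and is not offered.

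For an integer $x\ge0$, let
$$E(y,x)=\mathbb E\{(\mathrm{Poi}(y)-x)^+\}=\int_0^y\psi(u,x)\,du.$$
This function is convex in $y$, and $E(y,x-1)-E(y,x)=\psi(y,x)$ for $x\ge1$. Write $\mu=\mu^K$ and $D_{\ell t}=\sum_{s\ge t}a^\mu_{\ell s}$. Let $X_{\ell t}$ be the inventory at the start of period $t$, and let $S_t$ be the offered assortment. Define
$$\Psi_t=\mathbb E\Big\{\sum_{s<t}R_{J_s}(S_s)+\sum_{s\ge t}R^\mu_s-\sum_\ell\theta_\ell\,E(D_{\ell t},X_{\ell t})\Big\}.$$
We have $\Psi_{T+1}=\mathsf{rev}$. Since $w_\ell\ge\psi(\cdot,c_\ell)$, we also have $\Psi_1\ge V(\mu)$.

Given $J$ and $X_t$, a unit of resource $\ell$ is used at period $t$ with probability $a_{\ell J_t}(S_t)$. Abbreviating $\psi_{\ell t}=\psi(D_{\ell,t+1},X_{\ell t})$, we get
$$\mathbb E\{E(D_{\ell,t+1},X_{\ell,t+1})\mid J,X_t\}=E(D_{\ell,t+1},X_{\ell t})+a_{\ell J_t}(S_t)\,\psi_{\ell t}.$$
By convexity, $E(D_{\ell t},X_{\ell t})\ge E(D_{\ell,t+1},X_{\ell t})+a^\mu_{\ell t}\,\psi_{\ell t}$. Therefore,
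$$\Psi_{t+1}-\Psi_t\ge\mathbb E\Big\{R_{J_t}(S_t)-R^\mu_t-\sum_\ell\theta_\ell\,\psi_{\ell t}\,\big(a_{\ell J_t}(S_t)-a^\mu_{\ell t}\big)\Big\}.$$
By exogeneity, $X_t$ and the future types are independent given $J_{[t]}$. Conditioning on $(J_{[t]},X_t)$ thus replaces $\psi_{\ell t}$ with $G_{\ell t}(J_{[t]},X_t)$. Because $S_t=\mathsf{Best}_{J_t}(\widehat G_t)$, the right side is at least $-2\xi\Lambda\,\mathbb E\{R^{\max}_{J_t}\}$. Summing over $t$ and using (6) completes the proof. ∎

## 6. Limits of Simulation-Based Policies

With independent arrivals, one polynomial-time policy has a guarantee that tends to one as $c_{\min}$ grows. In the next theorem, we show that no such policy exists in the model of Section 2. The policies here may be randomized and have unlimited computing power. They know all data except the distribution of $J$, which they access through the simulator.

**Theorem 6.1 (Lower Bound).** *Fix integers $k\ge1$ and $c\ge3600k^4$. There is a constant $C=C(k,c)$ such that, for infinitely many $T$, there is a family of instances with the following properties.*

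1. *The instances differ only in the distribution of $J$. They have dedicated inventories equal to $c$, substitutable choice models, $n\le T$ and $\log_2m\le T$.*
2. *Any policy that always makes fewer than $(T/C)^{k/2}$ simulator calls earns at most $\big(1-\frac1{120k^2}\big)\mathsf{opt}$ in expectation on some instance of the family.*

Taking $k$ of order $1/\sqrt\epsilon$ and $c$ large, we see that the degree of the polynomial in Theorem 4.1 must be $\Omega(1/\sqrt\epsilon)$. We do not know the best degree between this bound and $O(\epsilon^{-2}\log(1/\epsilon))$.

**Proof of Theorem 6.1:** We hide a vector in the distribution of the last customer type, so that a small number of samples reveals nothing about it. We then arrange the products so that a nearly optimal policy has to know this vector at the start of the horizon.

*Hiding a Vector.* Let $b=12k$, take any integer $g\ge2$, and set $n_s=g\,b^s$ for $s=0,\dots,k$. Let $\mathbb F$ be a field whose size $Q$ is a power of two with $n_k\le Q<2n_k$. Fix distinct elements $e_1,\dots,e_{n_k}\in\mathbb F$ and let $I=\{e_1,\dots,e_b\}$.

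For $v\in\mathbb F^{n_{s-1}}$ and $\tau\in\mathbb F^g$, form the polynomial whose $g$ lowest coefficients are $\tau$ and whose remaining coefficients are $v$. Let $\mathrm{Enc}_s(v,\tau)$ list its values at $e_1,\dots,e_{n_s}$. We use two standard facts.

- **(F1)** If $\tau$ is uniform, then any $g$ coordinates of $\mathrm{Enc}_s(v,\tau)$ are independent and uniform, whatever $v$ is.
- **(F2)** Encodings of different vectors $v$ agree in at most $g+n_{s-1}\le2n_s/b$ coordinates.

The arrivals are driven by independent *coins* $\chi_{sp}$, uniform on $I$, for layers $s=1,\dots,k$ and positions $p=1,\dots,n_s$. The coins are tossed in lexicographic order. An instance is specified by a *key*, which consists of:

- a vector $v_0\in\mathbb F^g$;
- a vector $\tau_s\in\mathbb F^g$ for each $s$ and each outcome of the coins in the earlier layers;
- a mask $u_{sp}\in\mathbb F$ for each $(s,p)$ and each outcome of the coins preceding $\chi_{sp}$.

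Given the key and the coins, define recursively
$$z_s=\mathrm{Enc}_s(v_{s-1},\tau_s),\qquad v_{sp}=u_{sp}+\chi_{sp}\,z_{sp},$$
and write $f(\chi)=v_k$.

**Lemma 6.2 (Privacy).** *Let the key be uniformly random. The transcript of an algorithm that adaptively evaluates $f$ at fewer than $g^k$ points is independent of $v_0$.*

*Proof.* We prove the following claim by backward induction on $s$. Fix the coins of the first $s$ layers and a set of fewer than $g^{k-s}$ continuations. Then the conditional distribution of $f$ on this set, given $v_s$, does not depend on $v_s$. For $s=k$, the set is empty.

To pass from $s$ to $s-1$, take fewer than $g^{k-s+1}$ continuations and group them by their coins in layer $s$. Call a group heavy if it has at least $g^{k-s}$ members. There are fewer than $g$ heavy groups. Different groups use disjoint parts of the key after layer $s$, so they are independent given their vectors $v_s$. By the induction hypothesis, a group that is not heavy has a fixed distribution. It remains to show that the joint distribution of the vectors $v_s$ of the heavy groups does not depend on $v_{s-1}$.

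The layer-$s$ coins of the heavy groups trace a tree with fewer than $g$ leaves, and hence fewer than $g$ branching nodes. At a node that does not branch, the mask appears in a single value $u_{sp}+\chi_{sp}z_{sp}$, which is uniform and independent of the rest. Given $z_s$, the joint distribution therefore depends on fewer than $g$ fixed coordinates of $z_s$. Fact (F1) completes the induction.

Now fix the internal randomness of the algorithm. Each transcript is the event that $f$ takes specified values at fewer than $g^k$ specified points. By the claim for $s=0$, the probability of this event given $v_0$ does not depend on $v_0$. ∎

*Products and Customers.* Identify $\mathbb F$ with the binary vectors of length $\log_2Q$. A *register* is a group of $2Q$ products indexed by $\mathbb F\times\{0,1\}$. For $a\in\mathbb F$, let
$$D(a)=\{(x,\langle x,a\rangle\bmod2):x\in\mathbb F\}.$$
These sets have size $Q$, and any two distinct ones share $Q/2$ products. To *write* $a$ in a register is to include the products in $D(a)$. To *read* $a$ is to include the other $Q$ products of the register.

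For each $(s,p)$, there is a register $Z_{sp}$ and a register $B_{sp\iota}$ for each $\iota\in I$. Their products have inventory $c$ and revenue $1/(cQn_s)$.

Customers arrive in batches. Each batch has a family of product sets, called *patterns*, of a common size $\Delta$, and it consists of $c\Delta$ customers. If the offered set lies within a pattern, then each offered product is bought with probability $1/\Delta$. Otherwise, nothing is bought. This choice model is substitutable. The batches arrive in the following order.

1. Layer $s$ begins with an *opening batch*. For each $(\hat v,\hat\tau)$, it has a pattern that writes $\mathrm{Enc}_s(\hat v,\hat\tau)_p$ in $Z_{sp}$ for all $p\le n_s$. If $s>1$, this pattern also reads $\hat v_p$ in $B_{s-1,p,\chi_{s-1,p}}$ for all $p\le n_{s-1}$.
2. For $p=1,\dots,n_s$, a *local batch* follows. For each $(\hat u,\hat z)\in\mathbb F^2$, it has a pattern that reads $\hat z$ in $Z_{sp}$ and writes $\hat u+\iota\hat z$ in $B_{sp\iota}$ for all $\iota\in I$. The coin $\chi_{sp}$ is tossed after this batch.
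3. After layer $k$, a *closing batch* has a single pattern, which reads $f(\chi)_p$ in $B_{k,p,\chi_{kp}}$ for all $p\le n_k$.

The type of a customer records her batch, the coins tossed so far and, in the closing batch, the vector $f(\chi)$. A simulator call therefore reveals at most one value of $f$, and nothing else about the key. The horizon is
$$T=cQ(b+3)\sum_{s=1}^kn_s\le Cg^2,\qquad\text{where } C=4c(b+3)b^{2k}.$$
Both $n$ and $\log_2m$ are at most $T$.

Over a whole batch, one read or write in a layer-$s$ register attracts expected demand worth at most $1/n_s$. Thus no policy earns more than $U=k(b+3)\le15k^2$.

*The Value of Knowing the Key.* A policy that knows the key can use the true values $(v_{s-1},\tau_s)$ and $(u_{sp},z_{sp})$ in every batch, dropping products as they sell out. Each offered product then appears in only one batch and faces binomial demand with mean $c$. Its expected sales are at least $c-\sqrt c/2$. Since $\sqrt c\ge60k^2$, every instance satisfies
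$$\mathsf{opt}\ge U\Big(1-\frac1{120k^2}\Big)\ge U-\frac18.\tag{10}$$

*The Cost of Not Knowing the Key.* Consider a policy that makes fewer than $(T/C)^{k/2}\le g^k$ calls, and draw the key uniformly. By a fixed rule, assign to each customer a pattern that contains her offered set, or an arbitrary pattern if there is none. The probabilities below are taken over all randomness and over a uniformly chosen customer in the relevant batch.

Let $P_s$ be the probability that the pattern in the opening batch of layer $s$ has $\hat v=v_{s-1}$. Set $P_{k+1}=1$ for the closing batch. During the first batch, the policy learns about the key only from the simulator, so Lemma 6.2 gives $P_1=Q^{-g}\le1/4$.

The registers that are both written and read are $Z_{sp}$, with true value $z_{sp}$, and $B_{sp\chi_{sp}}$, with true value $v_{sp}$. Consider such a register, with true value $a$. Let $x$ and $x'$ be the probabilities that its writer and its reader use $a$. The products outside $D(a)$ earn at most $1/n_s$, because of their inventories. On $D(a)$, the writer earns at most $(1+x)/(2n_s)$ in expectation, and the reader at most $(1-x')/(2n_s)$. Hence the register earns at most
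$$\frac1{n_s}\Big(2-\frac{x'-x}2\Big).$$
This bound holds conditionally on the key and the coins, and it is linear, so it also holds after averaging. Every other register of layer $s$ earns at most $1/n_s$.

Let $x_s,x'_s$ be the averages of these probabilities over the registers $Z_{sp}$, and let $y_s,y'_s$ be the averages over the registers $B_{sp\chi_{sp}}$. The expected revenue of the policy is at most
$$U-\frac12\sum_{s=1}^k\big[(x'_s-x_s)+(y'_s-y_s)\big].\tag{11}$$
These quantities satisfy three inequalities.

- By (F2), we have $x_s\le P_s+2/b$.
- If $\hat z\ne z_{sp}$, then $\hat u+\iota\hat z=u_{sp}+\iota z_{sp}$ for at most one $\iota$. The coin $\chi_{sp}$ is independent of $(\hat u,\hat z,u_{sp},z_{sp})$, so $y_s\le x'_s+1/b$.
- A pattern that uses the correct vector $v_s$ reads every coordinate correctly, so $y'_s\ge P_{s+1}$.

The sum in (11) is therefore at least
$$\sum_{s=1}^k\Big(P_{s+1}-P_s-\frac3b\Big)=1-P_1-\frac14\ge\frac12 .$$
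Thus, for some key, the policy earns at most $U-1/4$. By (10), this is at most $\mathsf{opt}-1/8$. Since $\mathsf{opt}\le15k^2$, the theorem follows. ∎
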